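# MEMORIZING WITHOUT FORGETTING: WHICH LOSSES AND TEACHERS GUARANTEE WEAK-TO-STRONG GENERALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strong student trained on a weak teacher's labels first learns features and later memorizes the teacher's errors. Recent work proves that a two-layer ReLU student keeps its features through memorization, for a broad class of teacher noise laws, when the teacher is unreliable on only one feature. We ask which convex training losses and which noise laws retain this guarantee when the teacher knows both features only partially. We show that, up to rescaling, the pairs that succeed on every task form a one-parameter family. It starts with the squared hinge loss and uniform noise, and it contains one noise law for each polynomial tail index above one. For these losses, memorization multiplies the learned features by a common explicit factor, and the student fits every weak label with vanishing test error. For every other pair, there is a task on which the student permanently loses a feature and ends up worse than its teacher. In particular, the logistic loss has no such guarantee with any noise law, and Gaussian noise has none with any loss in our class.

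## 1 INTRODUCTION

In weak-to-strong generalization (W2S), a student trained on a weaker model's labels becomes more accurate than that model (Burns et al., 2024). A student with enough capacity eventually fits every label it receives, including the wrong ones. A theory of W2S therefore has to explain *why fitting the teacher's errors does not undo what the student has already learned*.

Feature-learning analyses study this on data with an easy and a hard feature (Shin et al., 2025; Oh et al., 2025). Anonymous (2026), cited below as KLTM, considers a teacher whose output is a feature response plus symmetric noise. The teacher is always right when the easy feature is present and only partially knows the hard one. KLTM proves that the student's hard-feature response approaches a saturation point, and that a positive fraction of it survives memorization. The shape of the noise law plays almost no role in that result.

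A teacher may, however, be imperfect on both features. Memorization then changes both responses, and on samples containing both, growth in one can displace the other. We ask *for which losses and which teacher noise laws the student is guaranteed to keep both features*.

The answer is a single family. After rescaling, the gradient weight $g=-\ell'$ of the loss and the distribution function of the teacher's noise must satisfy

$$g(u)^{-\gamma}-g(u)=u,\qquad F_\epsilon(u)=\frac{g(-u)}{g(u)+g(-u)}$$

for some $\gamma\ge0$, on the interior of the noise's support. The second equation is the classical matching of a loss to a link function. The first is the additional constraint imposed by memorization.

**Main contributions.**

- **Exact feature preservation.** For each loss in the family, we solve the limiting memorization dynamics in closed form. The feature responses equal the saturation point times a factor of at least one, which depends on neither the data nor the teacher.
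- **Feature erasure.** For every pair outside the family, we construct a task on which the hard-feature response becomes exactly zero and stays zero. The student retains an arbitrarily small fraction of the teacher's advantage over chance.
- **A rigidity argument.** The classification makes no parametric or tail assumption on the loss. It follows from the first three time derivatives of the dynamics at the onset of memorization.

**Related work.** The closest work is KLTM, whose student, teacher response model and initialization estimates we use. Its preservation theorem is a lower bound for the logistic loss, with teacher errors confined to one feature. Oh et al. (2025) prove W2S for a teacher that is blind to the hard feature, and they observe late degradation experimentally. Han et al. (2025) prove harmful memorization when test inputs reuse training noise. Our test noise is fresh, and the harm is done to the features. The signal-noise decomposition follows Cao et al. (2022) and Kou et al. (2023).

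The two ends of training have been studied separately. Without memorization, a loss matched to the label link recovers a linear teacher (Auer et al., 1995; Reid & Williamson, 2010). Convex losses can otherwise fail badly (Long & Servedio, 2010; Cheng & Duchi, 2025), and our counterexample borrows from Long and Servedio the idea of letting large-margin samples outweigh small-margin ones. At the other end, Shamir (2022) shows that a linear max-margin classifier with high-dimensional nuisance coordinates asymptotically minimizes a weighted squared hinge risk on the informative coordinates. This anticipates the role of the squared hinge loss here. Ji et al. (2020) and Wang et al. (2022) study limiting directions for polynomially tailed losses. Our condition concerns the path between the two ends, and Section 4.2 shows that the ends do not determine it.

We also use the fast-slow method of Tikhonov (1952) and a standard property of planar competitive systems (Smith, 1995), proving the forms we need. Imai et al. (2026) apply fast-slow analysis to a different kind of feature unlearning, driven by the growth of second-layer weights.

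## 2 PROBLEM SETUP

**Notation.** Limits are taken as $d\to\infty$, and random quantities converge in probability. The loss, the noise law and the task do not depend on $d$. We write $u_+=\max(u,0)$.

**Data and features.** Each class $k\in\{\pm1\}$ has an easy feature $\boldsymbol\mu_k\in\mathbb R^d$ and a hard feature $\boldsymbol\nu_k\in\mathbb R^d$. The four vectors are orthonormal, and $\boldsymbol P_\perp$ projects onto their orthogonal complement.

**Definition 1** (Data distribution). *Let $P$ be a distribution on a bounded subset of $[0,\infty)^2\setminus\{0\}$. Draw independently a uniform label $y$, strengths $\boldsymbol\alpha=(\alpha_1,\alpha_2)\sim P$, and noise $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\boldsymbol P_\perp)$. The input $\boldsymbol X$ consists of the patches $\alpha_1\boldsymbol\mu_y$, $\alpha_2\boldsymbol\nu_y$ and $\boldsymbol\xi$ in random order.*

The student below is additive and positively homogeneous in its patches. The easy-only, overlap and hard-only samples of KLTM are thus equivalent to $\boldsymbol\alpha=(2,0)$, $(1,\alpha)$ and $(0,2\alpha)$.

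**Weak supervision.** A *noise law* is the continuous distribution function $F_\epsilon$ of a symmetric variable $\epsilon$. We assume it is strictly increasing on $\{0<F_\epsilon<1\}=(-B,B)$, where $B\le\infty$, and has a finite positive derivative at zero.

**Definition 2** (Teacher and task). *A teacher with knowledge $\boldsymbol\theta\in(0,\infty)^2$ outputs $\tilde y=yz$, where $z=\mathrm{sign}(\langle\boldsymbol\theta,\boldsymbol\alpha\rangle+\epsilon)$ and $\epsilon$ is independent of the data. We call $(P,\boldsymbol\theta)$ a task if*

$$\mathbb E\big[\boldsymbol\alpha\boldsymbol\alpha^\top\mathbf 1\{z=-1\}\big]\succ0. \tag{1}$$

Condition (1) says that the teacher's errors involve both features. In KLTM they all lie on the ray $\alpha_1=0$. The teacher is better than chance on every input, so $\mathrm{Err}_{\rm weak}:=\Pr(z=-1)<1/2$. We write $\boldsymbol x=z\boldsymbol\alpha$.

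**Student model.** For a patch $\boldsymbol v$, let

$$F_{\boldsymbol W}(\boldsymbol v)=\frac1m\sum_{j=1}^m\Big[\langle\boldsymbol w_{+1,j},\boldsymbol v\rangle_+-\langle\boldsymbol w_{-1,j},\boldsymbol v\rangle_+\Big].$$

The output $F_{\boldsymbol W}(\boldsymbol X)$ is the sum over the three patches. The ReLU derivative at zero is zero.

**Training and evaluation.** A *loss* is a function $\ell$ whose gradient weight $g=-\ell'$ is locally Lipschitz and satisfies the following for some $u_*\in(0,\infty]$:

- On $(-\infty,u_*)$, $g$ is smooth and positive, with $g'<0$.
- $g(u)\to0$ as $u\uparrow u_*$, and $g=0$ on $[u_*,\infty)$.

Examples include the logistic, exponential, probit and squared hinge losses.

The weights start independently from $\mathcal N(0,\sigma_0^2\boldsymbol I)$. We run gradient descent with step size $\eta$ on $\frac1n\sum_i\ell(\tilde y_iF_{\boldsymbol W}(\boldsymbol X_i))$, for $n$ independent samples. Iteration $t$ corresponds to the *memorization time*

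$$s=\varrho t,\qquad \varrho=\frac{\eta\sigma_p^2d}{2mn}.$$

We write $F_s$ for the network at the last iterate at or before time $s$, and $\mathrm{Err}(s)=\Pr(yF_s(\boldsymbol X)\le0)$ for its test error.

**Definition 3** (Safe pair). *The pair $(\ell,F_\epsilon)$ is safe if $\mathrm{Err}(s)\to0$ for every task and every fixed $s>0$.*

## 3 MAIN RESULTS

**Parameter conditions.** We fix any sequence of parameters satisfying:

1. **Sample size.** $n\to\infty$ and $n=o(\sigma_0\sigma_pd/(\log d)^2)$.
2. **Width and step size.** $m/\log d\to\infty$, $m\le\mathrm{poly}(d)$ and $\eta=o(m)$.
3. **Initialization.** $\sigma_0(1+\sigma_p\sqrt d)\log d=o(1)$.
4. **High signal-to-noise ratio.** $\kappa:=\sigma_p^2d/n=o(1)$.

This is the regime of KLTM, except that its step size may be as large as $m/2$.

**Feature updates.** Let $c_i(0)=0$, and let $c_i$ be continuous with slope $g(\tilde y_iF_s(\boldsymbol X_i))$. For each class, define the accumulated feature update and the feature response by

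$$\boldsymbol b_k(s)=\frac1{\sigma_p^2d}\sum_{i:y_i=k}c_i(s)\,\boldsymbol x_i,\qquad \boldsymbol r_k(s)=\big(kF_s(\boldsymbol\mu_k),\,kF_s(\boldsymbol\nu_k)\big). \tag{2}$$

Let $\boldsymbol v$ be feature $l\in\{1,2\}$ of class $k$. By orthogonality, one gradient step gives

$$\Delta\langle\boldsymbol w_{k',j},\boldsymbol v\rangle=2kk'\,\mathbf 1\{\langle\boldsymbol w_{k',j},\boldsymbol v\rangle>0\}\,\Delta b_{k,l}. \tag{3}$$

A neuron that becomes inactive on a feature therefore stays inactive on it.

Appendix B.2 shows that $c_i$ is approximately the noise memorized from sample $i$. To describe its evolution, for a bounded input $u(\cdot)$ we let $c[u]$ solve

$$\dot c=g(c+u(s)),\qquad c(0)=0.$$

### 3.1 Feature Saturation in the Noise-Free Regime

Before memorization matters, the features follow $\boldsymbol f(\boldsymbol b)=\mathbb E[g(\langle\boldsymbol x,\boldsymbol b\rangle)\boldsymbol x]$. A *positive saturation point* is a zero $\widehat{\boldsymbol b}\in(0,\infty)^2$ of $\boldsymbol f$.

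**Theorem 1** (Feature learning in the noise-free regime). *Suppose the task has a positive saturation point. If $s_d\to0$ and $s_d/\kappa\to\infty$, then $\boldsymbol r_k(s_d)\to\widehat{\boldsymbol b}$ for both classes, and $\mathrm{Err}(s_d)\to0$.*

Call a pair *matched* if $F_\epsilon(u)=F_\ell(\lambda u)$ for some $\lambda>0$, where

$$F_\ell(u):=\frac{g(-u)}{g(u)+g(-u)}.$$

For a matched pair, $\mathbb E[z\,g(z\lambda\langle\boldsymbol\theta,\boldsymbol\alpha\rangle)\mid\boldsymbol\alpha]=0$. Hence every task has the positive saturation point $\widehat{\boldsymbol b}=\lambda\boldsymbol\theta$.

### 3.2 Noise Memorization and Exact Feature Preservation

For $\gamma>0$, let $g_\gamma:\mathbb R\to(0,\infty)$ be the inverse of $v\mapsto v^{-\gamma}-v$. Let $g_0(u)=(1-u)_+$, and let $F_\gamma$ be the function $F_\ell$ associated with $g_\gamma$. Define $\omega(s)\in(0,1]$ by

$$s=\frac{\gamma}{1+\gamma}\big(\omega^{-1-\gamma}-1\big)-\log\omega.$$

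It decreases from one to zero.

**Lemma 1** (Common decay of gradient weights). *If $g=g_\gamma$, then $\dot c[u\,\omega^{-\gamma}](s)=\omega(s)\,g(u)$ for all $u\in\mathbb R$ and $s\ge0$.*

*Proof.* Set $G=\omega^{-\gamma}-\omega$. Then $G(0)=0$ and $dG/d\omega=\omega\,ds/d\omega$, so $\dot G=\omega$. If $v=g(u)>0$, then $u=v^{-\gamma}-v$ and

$$vG+u\,\omega^{-\gamma}=(v\omega)^{-\gamma}-v\omega.$$

Thus $c=vG$ satisfies $g(c+u\omega^{-\gamma})=v\omega=\dot c$. If $g(u)=0$, then $c=0$. ∎

Along this path, every gradient weight shrinks by the same factor. Feature updates that balance at the saturation point therefore remain balanced.

**Theorem 2** (Exact feature preservation). *Let $g=g_\gamma$. Take any noise law and any task with a positive saturation point. For all fixed $0<s_0<S$ and both classes,*

$$\sup_{s\in[s_0,S]}\big\|\boldsymbol r_k(s)-\omega(s)^{-\gamma}\,\widehat{\boldsymbol b}\big\|\to0,\qquad \sup_{s\in[s_0,S]}\mathrm{Err}(s)\to0.$$

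*At every sufficiently large fixed $s$, the student fits all weak labels with probability tending to one.*

### 3.3 Feature Erasure and the Classification of Safe Pairs

For a general pair, consider samples that share one teacher score $a\in(0,B)$. Their correct-to-flipped ratio is $R_a=F_\epsilon(a)/(1-F_\epsilon(a))$. Their *balanced response* is the path $U_a(s)$ along which their feature updates cancel:

$$c[-U_a]=R_a\,c[U_a]. \tag{4}$$

Appendix B.5 shows that $U_a$ exists and is smooth and positive near $s=0$. The quotient $U_a/a$ is the response these samples demand per unit of feature strength.

**Lemma 2** (Unequal demands erase a feature). *Suppose $U_{a_1}/a_1>U_{a_2}/a_2$ on some interval $(0,S_0]$. Then for all $S,\delta>0$ there is a task such that, with probability tending to one, for all $s\ge S$,*

$$F_s(\boldsymbol\nu_{+1})=F_s(\boldsymbol\nu_{-1})=0,\qquad \tfrac12-\mathrm{Err}(s)\le\delta\,\big(\tfrac12-\mathrm{Err}_{\rm weak}\big). \tag{5}$$

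In the construction, easy-only samples of strength $a_1$ set the easy-feature response. This response is too large for overlap samples of easy strength $a_2$. They compensate by lowering the hard-feature response until all its neurons are inactive.

Call a pair *self-similar* if, for some $\gamma\ge0$ and $\lambda_0,\lambda_1,\lambda_2>0$,

$$g(u)=\lambda_0\,g_\gamma(\lambda_1u)\ \text{ for } u>-u_*,\qquad F_\epsilon(u)=F_\gamma(\lambda_2u)\ \text{ for all }u. \tag{6}$$

The restriction $u>-u_*$ matters only for $\gamma=0$, since otherwise $u_*=\infty$.

**Lemma 3** (Rigidity). *If the functions $U_a/a$, for $a\in(0,B)$, all have the same cubic Taylor polynomial at $s=0$, then the pair is self-similar.*

**Theorem 3** (Weak-to-strong generalization). *A pair is safe if and only if it is self-similar. More precisely:*

1. *For a self-similar pair and any task, $\mathrm{Err}(s)\to0$ at every fixed $s>0$. If $s$ is large enough, the student also fits every weak label with probability tending to one.*
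2. *For any other pair and all $S,\delta>0$, there is a task on which (5) holds for all $s\ge S$, with probability tending to one.*

For a matched pair outside the family, Theorems 1 and 3 apply to the same task. The student first recovers the teacher's knowledge up to scale and reaches vanishing test error. Memorization then makes it worse than the teacher, and no amount of further training repairs the loss.

## 4 EXAMPLES

### 4.1 The Logistic Loss with a Logistic Teacher

This pair is matched. With $q=F_\epsilon(a)$ and $c=c[U_a]$, differentiating (4) gives $e^a=(1+e^{c+U_a})/(1+e^{e^ac-U_a})$. Expanding in $c=(1-q)s+O(s^2)$ yields

$$\frac{U_a(s)}a=1+\frac{q(1-q)(2q-1)}{2a}\,s^2+O(s^3).$$

The coefficient of $s^2$ tends to $1/16$ as $a\to0$ and to zero as $a\to\infty$. Lemma 2 therefore applies with a faint easy feature on easy-only samples and a pronounced one on overlap samples.

### 4.2 The Ends of Training Do Not Decide Safety

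Take uniform noise on $[-1,1]$ and $g(u)=(1-u)_+(1+u^2)$. Here $F_\ell=F_0$, so this loss has the same saturation point as the squared hinge loss on every task. The two losses also have the same zero-loss networks, namely those with all margins at least one. Hence they have the same minimum-norm zero-loss networks. By Theorem 3, only the squared hinge loss is safe.

### 4.3 Which Teachers Admit a Safe Loss

The law $F_0$ is uniform on $[-1,1]$. For $\gamma=1$,

$$g_1(u)=\frac{\sqrt{u^2+4}-u}2,\qquad F_1(u)=\frac12+\frac u{2\sqrt{u^2+4}},$$

which is a rescaled $t$-distribution with two degrees of freedom. For any $\gamma>0$, as $u\to\infty$,

$$g_\gamma(u)\sim u^{-1/\gamma},\qquad g_\gamma(-u)\sim u,\qquad 1-F_\gamma(u)\sim u^{-1-1/\gamma}.$$

Comparing tails gives the following.

**Corollary 1.** *The logistic and exponential losses are unsafe with every noise law. Gaussian, logistic and Laplace noise are unsafe with every loss. The only bounded noise laws that admit a safe loss are the uniform ones.*

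## 5 CONCLUSION

When a teacher knows two features partially, guaranteed feature preservation depends on both the loss and the shape of the teacher's noise. Matching the two ensures a useful saturation point. Keeping it on every task requires the losses $g_\gamma$, under which all gradient weights decay by a common factor. Every other pair can lose a feature permanently.

## A LIMITATIONS

Safety is a worst-case property, and an unsafe pair can succeed on many tasks. We ran no experiments and make no claim about how often erasure occurs in practice. Its permanence uses the ReLU activation and orthogonal features.

The negative result holds at all later iterations. The positive result covers every fixed memorization time, including times after interpolation, but it does not cover the polynomial horizon of KLTM. Its early-phase positivity argument uses the fact that each class has two features. For $\gamma\ge1$ the loss is unbounded below, which does not affect the finite-time analysis.

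## B FULL PROOF

### B.1 A Common Good Event

Gaussian tail bounds, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give the following with probability tending to one, as in Lemma C4 of KLTM. Conditions 1–3 ensure that $n,m\le\mathrm{poly}(d)$.

- Every initial projection on a feature or a training noise has absolute value at most $\delta_0:=C\sigma_0(1+\sigma_p\sqrt d)\log d=o(1)$.
- Uniformly over $i\ne i'$, $\|\boldsymbol\xi_i\|^2=(1+o(1))\sigma_p^2d$ and $|\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle|\le C\sigma_p^2\sqrt d\log d$.
- For each class $k$ and each feature or training noise $\boldsymbol v$, the empirical distribution function of $\langle\boldsymbol w^{(0)}_{k,j},\boldsymbol v\rangle/(\sigma_0\|\boldsymbol v\|)$ over $j$ is uniformly within $o(1)$ of the standard normal one.
- A fresh noise patch satisfies the same inner-product bounds with conditional probability $1-o(1)$.

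We also include the law of large numbers for the proportions of classes, sample types and flipped labels. Finally, the class averages of $g(\langle\boldsymbol x_i,\boldsymbol b\rangle)\boldsymbol x_i$ converge to $\boldsymbol f(\boldsymbol b)$ uniformly on compact sets, since the summands are uniformly Lipschitz there. All arguments below take place on this event. We omit the class index when it is fixed.

### B.2 Signal-Noise Decomposition

**Lemma B4** (Reduction). *For each class and feature $l$, the following hold.*

- *(a) On a bounded time interval on which $\boldsymbol r_{+1}$ and $\boldsymbol r_{-1}$ are bounded, the margins are uniformly $c_i+\langle\boldsymbol x_i,\boldsymbol r\rangle+o(1)$. One step changes $\boldsymbol b$ and $\boldsymbol r$ by $o(1)$. Fresh noise contributes $o(1)$ to the output with probability $1-o(1)$.*
- *(b) If $b_l$ has been nonnegative up to a given iterate, then $r_l=(1+o(1))b_l+o(1)$ at that iterate.*
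- *(c) The response $r_l$ cannot increase in a step in which $b_l$ decreases.*
- *(d) There are constants $\tau_0,C_0>0$ with $b_l(s)\ge C_0s/\kappa$ for $s\le\tau_0\kappa$. Moreover, $r_l\ge-\delta_0$ at all times.*
- *(e) If $b_l<-\delta_0$ at some iterate, then $r_l=0$ from that iterate on.*

*Proof.* (a) We use induction over steps. The margin formula at earlier steps bounds the gradient weights by a constant, and hence bounds the $c_i$. Summing the updates gives

$$\langle\boldsymbol w_{k,j}^{(t)},\boldsymbol\xi_i\rangle=\langle\boldsymbol w_{k,j}^{(0)},\boldsymbol\xi_i\rangle+k\tilde y_i\rho_{k,j,i}+X_{k,j,i}.$$

Here $\rho_{k,j,i}$ is $\eta\|\boldsymbol\xi_i\|^2/(mn)$ times the sum of sample $i$'s gradient weights over the steps in which this neuron was active on $\boldsymbol\xi_i$. Thus $0\le\rho_{k,j,i}\le(2+o(1))c_i$. The interference from other samples satisfies

$$|X_{k,j,i}|\le\chi:=Cn\log d/\sqrt d=o(\sigma_0\sigma_p\sqrt d).$$

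In class $\tilde y_i$, neurons whose initial projection exceeds $\chi$ are always active, and those below $-\chi$ are never active. Each group has proportion $1/2+o(1)$. Each neuron of the other class outputs at most $\delta_0+\chi$. Therefore $\tilde y_iF_s(\boldsymbol\xi_i)=c_i+o(1)$, which proves the margin formula.

By (2) and (3), a step changes $\boldsymbol b$ and $\boldsymbol r$ by $O(\eta/m)=o(1)$. Projections on fresh noise are at most $\delta_0+\chi$ in absolute value with probability $1-o(1)$.

(b), (c) By (3), a positive initial projection $p$ evolves as $p+2b_l$ in the feature's own class and as $p-2b_l$ in the other class. It freezes when it first becomes nonpositive. A proportion $1/2+o(1)$ of the own-class neurons start positive. Both claims follow.

(d) For $s\le\tau_0\kappa$, induction with (a) shows that every margin is $O(\tau_0)+o(1)$. Hence

$$\kappa\dot{\boldsymbol b}=\tfrac12g(0)\,\mathbb E\boldsymbol x+O(\tau_0)+o(1).$$

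Both coordinates of $\mathbb E\boldsymbol x$ are positive, by (1) and $\mathbb E[z\mid\boldsymbol\alpha]>0$. A small $\tau_0$ gives the first claim. During this interval $b_l$ increases past $\delta_0$. The opposite-class projections never increase, and they all become nonpositive. This gives $r_l\ge-\delta_0$ forever.

(e) Such an iterate comes after the interval in (d), so the opposite class is inactive. Since $p+2b_l<0$ for every initial projection $p$, the own class is inactive too. ∎

### B.3 Comparison and Tracking

For bounded inputs on a bounded time interval,

$$c[u](s)-c[v](s)\le C\int_0^s(v-u)_+. \tag{7}$$

Indeed, wherever $c[u]>c[v]$, monotonicity of $g$ bounds the derivative of the difference by $g(c[v]+u)-g(c[v]+v)\le C(v-u)_+$.

**Lemma B5** (Tracking). *Let $\mathrm{avg}$ denote the mean over a finite set of vectors $\boldsymbol x_i$ in dimension one or two. Let $\boldsymbol b$ and $\boldsymbol b^*$ be Lipschitz paths on $[0,S]$, and set*

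$$c_i=c[\langle\boldsymbol x_i,\boldsymbol b\rangle+e_i],\qquad c_i^*=c[\langle\boldsymbol x_i,\boldsymbol b^*\rangle],\qquad u_i^*=c_i^*+\langle\boldsymbol x_i,\boldsymbol b^*\rangle.$$

*Suppose $S,\|\boldsymbol x_i\|,\|\boldsymbol b\|,\|\boldsymbol b^*\|,\|\dot{\boldsymbol b}^*\|\le K$. Suppose $0<\kappa'\le\delta\le1$ and*

$$|e_i|\le\delta,\qquad\|\kappa'\dot{\boldsymbol b}-\mathrm{avg}(\dot c_i\boldsymbol x_i)\|\le\delta,\qquad\|\mathrm{avg}(\dot c_i^*\boldsymbol x_i)\|\le\delta.$$

*Finally, suppose that for some $\Lambda>0$, all times and all $\|\boldsymbol v\|\le2K$,*

$$\mathrm{avg}\Big[\big(g(u_i^*)-g(u_i^*+\langle\boldsymbol x_i,\boldsymbol v\rangle)\big)\langle\boldsymbol x_i,\boldsymbol v\rangle\Big]\ge\Lambda\|\boldsymbol v\|^2. \tag{8}$$

*Then $V=\|\boldsymbol b-\boldsymbol b^*\|$ satisfies, for $s'\le s$ and a constant $C=C(K,\Lambda,g)$,*

$$V(s)\le V(s')e^{-\Lambda(s-s')/\kappa'}+C\delta\big(1-e^{-\Lambda(s-s')/\kappa'}\big). \tag{9}$$

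*Proof.* Let $D=\max_i|c_i-c_i^*|$. All arguments of $g$ are bounded. The Lipschitz property and (8) give, almost everywhere,

$$\dot D\le C_1(D+V+\delta),\qquad\kappa'\dot V\le-\Lambda V+C_1(D+\delta).$$

Hence $E=D+C_1\kappa'V/\Lambda$ satisfies $\dot E\le C(E+\delta)$ and $E(0)\le C\delta$. Grönwall's inequality gives $D\le C\delta$. Substituting this into the inequality for $V$ and integrating proves (9). ∎

Every term in (8) is nonnegative. If $u_i^*$ stays in a fixed compact subset of $(-\infty,u_*)$, its term is at least a constant times $\langle\boldsymbol x_i,\boldsymbol v\rangle^2$. By (1), condition (8) therefore holds whenever the reference margins of the flipped samples stay in such a set.

### B.4 Saturation and Preservation

**Lemma B6** (Positivity of the noise-free flow). *Suppose a positive saturation point exists. The solution of $\bar{\boldsymbol b}'=\boldsymbol f(\bar{\boldsymbol b})$ with $\bar{\boldsymbol b}(0)=0$ converges to $\widehat{\boldsymbol b}$, has norm at most $2\|\widehat{\boldsymbol b}\|$, and has positive coordinates at all positive times.*

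*Proof.* Flipped samples have negative margins at $\widehat{\boldsymbol b}$. The population form of (8) gives $\langle\boldsymbol f(\boldsymbol b),\boldsymbol b-\widehat{\boldsymbol b}\rangle\le-\Lambda\|\boldsymbol b-\widehat{\boldsymbol b}\|^2$ on bounded sets. This proves convergence and the norm bound.

The velocity $\boldsymbol v=\bar{\boldsymbol b}'$ satisfies $\boldsymbol v'=-\boldsymbol\Sigma\boldsymbol v$ almost everywhere, where

$$\boldsymbol\Sigma=\mathbb E\big[|g'(\langle\boldsymbol x,\bar{\boldsymbol b}\rangle)|\,\boldsymbol\alpha\boldsymbol\alpha^\top\big]$$

and $g'(u_*):=0$ if $u_*$ is finite. This matrix has bounded nonnegative entries. Thus $(v_1,-v_2)$ solves a linear system with nonnegative off-diagonal coefficients, and the quadrants $\{v_1\ge0\ge v_2\}$ and $\{v_2\ge0\ge v_1\}$ are forward invariant.

Both coordinates of $\boldsymbol v(0)=g(0)\mathbb E\boldsymbol x$ are positive. Each coordinate of $\bar{\boldsymbol b}$ therefore increases strictly at first and is monotone afterwards. Its limit is positive, so it stays positive. ∎

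*Proof of Theorems 1 and 2.* We apply Lemma B5 to the set $I$ of samples in one class, with $\kappa'=\sigma_p^2d/|I|=(2+o(1))\kappa$. By (2), $\kappa'\dot{\boldsymbol b}=\mathrm{avg}(\dot c_i\boldsymbol x_i)$ exactly.

**Reference paths.** For Theorem 1, take $\boldsymbol b^*=\widehat{\boldsymbol b}$ on $[0,s_d]$, so that $c_i^*=o(1)$. For Theorem 2, take $\boldsymbol b^*=\omega^{-\gamma}\widehat{\boldsymbol b}$ on $[0,S]$. In the latter case Lemma 1 gives

$$\dot c_i^*=g(u_i^*)=\omega\,g(\langle\boldsymbol x_i,\widehat{\boldsymbol b}\rangle). \tag{10}$$

In both cases $\mathrm{avg}(\dot c_i^*\boldsymbol x_i)=o(1)$. On flipped samples, $g(u_i^*)$ is bounded below by a positive constant, so (8) holds.

**The features stay active.** Let $K_0=2\sup\|\boldsymbol b^*\|+1$, and stop when either class's $\boldsymbol b$ first leaves $[0,K_0]^2$. Until then, Lemma B4(a,b) gives $\boldsymbol r=\boldsymbol b+o(1)$ and verifies the hypotheses of Lemma B5 with $\delta=o(1)$.

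Choose $\tau_1$ with $\|\bar{\boldsymbol b}(\tau_1)-\widehat{\boldsymbol b}\|\le\frac14\min_l\widehat b_l$. For $s\le\kappa'\tau_1$ we have $c_i=o(1)$, so Grönwall's inequality gives $\boldsymbol b(\kappa'\tau)=\bar{\boldsymbol b}(\tau)+o(1)$ uniformly for $\tau\le\tau_1$. Lemmas B4(d) and B6 rule out an exit in this period. Afterwards, (9) gives $V\le\frac12\min_l\widehat b_l$. Since $\boldsymbol b^*\ge\widehat{\boldsymbol b}$ coordinatewise, no exit occurs later either. The claimed limits of $\boldsymbol r$ follow from (9).

**Test and training error.** A fresh sample has true-label margin $\langle\boldsymbol\alpha,\boldsymbol r\rangle+o(1)$ with probability $1-o(1)$, uniformly over the time interval. Both coordinates of $\boldsymbol r$ are bounded below by a positive constant, and $\boldsymbol\alpha\ne0$ almost surely. The test error thus tends to zero.

For large $s$, (10) gives $g(u_i^*)\le g(0)/2$ for every $i$. All reference margins then exceed a positive constant, and the actual margins differ from them by $o(1)$. ∎

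### B.5 Feature Erasure

**Existence of balanced responses.** The ratio $g(-u)/g(u)$ increases strictly from one to infinity on $[0,u_*)$. Let $u_a\in(0,u_*)$ be the point where it equals $R_a$. Since $g'<0$, the implicit function theorem solves

$$R_a\,g(c+U)=g(R_ac-U)$$

for a smooth function $U(c)$ near $c=0$, with $U(0)=u_a$. Solve $\dot c=g(c+U(c))$ from $c(0)=0$, and set $U_a(s)=U(c(s))$. Then $c[U_a]=c$ and $c[-U_a]=R_ac$, which is (4).

*Proof of Lemma 2.* **Choice of task.** Write $\beta=U_{a_1}/a_1$ and $\beta_0=\beta(0)$. Fix $\bar q\in(F_\epsilon(a_2),1)$, and choose $M\ge\max(2,4\beta_0)$ with

$$g(M-1)\le(1-\bar q)\,g(0)/2.$$

Let $\bar g=g(-(a_1+a_2+1)(M+1)-1)$. Decreasing $S$ only strengthens the conclusion. We may therefore assume that $S\le\min(S_0,1/\bar g)$ and $|\beta-\beta_0|\le\beta_0/2$ on $[0,S]$. We may also assume that the margins along both balanced responses stay in a compact subset of $(-\infty,u_*)$.

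By (7), $c[a_2\beta]\le c[U_{a_2}]$. The difference $H=c[-a_2\beta]-c[-U_{a_2}]$ solves

$$\dot H=J(s)\,(a_2\beta-U_{a_2}-H),$$

where $J$ is a positive bounded difference quotient of $-g$. Hence $H(S)>0$. By (4), the quantity

$$D:=(1-q)\,c[-a_2\beta](S)-q\,c[a_2\beta](S)$$

is positive at $q=F_\epsilon(a_2)$. Choose $\boldsymbol\theta=(1,\theta_2)$ with $\theta_2>0$ so small that $q=F_\epsilon(a_2+\theta_2)$ still satisfies $D>0$ and $q<\bar q$.

Let $P$ have three atoms:

| Type | $\boldsymbol\alpha$ | Probability |
|---|---|---|
| easy-only | $(a_1,0)$ | $\iota^{3/2}$ |
| overlap | $(a_2,1)$ | $\zeta\iota^{3/2}$ |
| hard-only | $(0,\iota)$ | $1-(1+\zeta)\iota^{3/2}$ |

We first choose $\zeta<1$ small, then $\iota$ small, and then let $d\to\infty$. The constants below do not depend on $\zeta$ or $\iota$. Each type is flipped with positive probability, so (1) holds.

Stop at time $S$, or earlier if in either class $b_1$ leaves $[0,M]$ or $r_2$ exceeds $M+1$. Until then, Lemma B4 gives $\dot c_i\le\bar g$ and $c_i\le1$.

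**Hard-only samples contribute little.** Their margins are $c_i+O(\iota)$, so (7) gives $\dot c_i=\dot c[0]+O(\iota)$. Their average value of $z_i$ is $2F_\epsilon(\theta_2\iota)-1+o(1)=O(\iota)$. Since their feature strength is $\iota$, they contribute $O(\iota^2)$ to $\kappa\dot b_2$.

**The easy feature follows $\beta$.** Apply Lemma B5 in dimension one to the easy-only samples $I$ of a class, with $b=b_1$, $b^*=\beta$ and $\kappa'=\sigma_p^2d/|I|=o(1)$. By (4), the reference updates average to $o(1)$. Overlap samples contribute $O(\zeta)$ to $\kappa'\dot b_1$. Condition (8) follows from the fixed positive proportion of flipped samples within $I$. Thus

$$|b_1(s)-\beta(s)|\le\beta_0e^{-\Lambda s/\kappa'}+C\zeta\big(1-e^{-\Lambda s/\kappa'}\big). \tag{11}$$

Take $C\zeta\le\beta_0/4$. Then $b_1\le5\beta_0/2<M$. For large $d$ and $s>0$, we also have

$$b_1(s)\ge\tfrac34\beta_0\big(1-e^{-\Lambda s/\kappa'}\big)-\min(Cs,\beta_0/2)>0.$$

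Together with Lemma B4(d), this rules out stopping through $b_1$.

**The hard response stays bounded.** Suppose $r_2\ge M$. Correct overlap samples then have margins at least $M-1$, and flipped ones have margins at most $1-M+o(1)\le0$. The overlap average of $z_i\dot c_i$ is at most

$$g(M-1)-(1-\bar q)g(0)\le-(1-\bar q)g(0)/2.$$

Each class has $(\zeta\iota^{3/2}/2+o(1))n$ overlap samples. For small $\iota$, they outweigh the $O(\iota^2)$ hard-only contribution, so $\dot b_2<0$. By Lemma B4(a,c), $r_2\le M+o(1)$. The process therefore reaches time $S$.

**The hard feature is erased.** By Lemma B4(b,d), the true-label feature output on an overlap sample satisfies

$$a_2r_1+r_2\ge a_2\beta-a_2|b_1-\beta|-o(1).$$

By (11), $\int_0^S|b_1-\beta|\le C\zeta$ for large $d$. Applying (7) to overlap samples gives

$$c_i(S)\le c[a_2\beta](S)+C\zeta\quad(z_i=1),\qquad c_i(S)\ge c[-a_2\beta](S)-C\zeta\quad(z_i=-1).$$

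For small $\zeta$, the overlap average of $z_ic_i(S)$ is thus at most $-D/2$. By (2), for small $\iota$,

$$\kappa\,b_2(S)\le-\zeta\iota^{3/2}D/5+C\iota^2<0.$$

Since $\kappa\to0$, we obtain $b_2(S)\to-\infty$, and the same holds at the last iterate before $S$. Lemma B4(e) gives $r_2(s)=0$ in both classes for all $s\ge S$.

**Comparison with the teacher.** The output on a hard-only test sample is now $F_s(\boldsymbol\xi)$, which is independent of $y$. Hence $\mathrm{Err}(s)\ge\frac12-\iota^{3/2}$. The teacher is better than chance on every type, so

$$\tfrac12-\mathrm{Err}_{\rm weak}\ge(1-2\iota^{3/2})\big(F_\epsilon(\theta_2\iota)-\tfrac12\big)\ge\iota/C.$$

Taking $C\sqrt\iota\le\delta$ proves (5). ∎

### B.6 Rigidity

*Proof of Lemma 3.* **The pair is matched.** Equality of the constant terms gives $u_a=\lambda a$ for some $\lambda>0$. The map $a\mapsto u_a$ is a bijection from $(0,B)$ to $(0,u_*)$, and $F_\ell(u_a)=F_\epsilon(a)$. By symmetry, $F_\epsilon(u)=F_\ell(\lambda u)$ for all $u$.

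**An identity for the decay of gradient weights.** Let

$$\beta(s)=1+\beta_1s+\beta_2s^2/2+\beta_3s^3/6$$

be the common cubic Taylor polynomial of $U_a/u_a$. For $|u|<u_*$ and $s$ near zero, define

$$N(u,s)=c[u\beta](s)+u\beta(s),\qquad L(u,s)=\log\frac{g(u)}{g(N(u,s))},\qquad G(u,s)=\int_0^se^{-L}.$$

Along a balanced response, the correct and flipped gradient weights have constant ratio. Therefore $L(u,s)-L(-u,s)=O(s^4)$. In the expansion

$$L=A(u)\,s+L_2(u)\,s^2/2+L_3(u)\,s^3/6+O(s^4),$$

the functions $A$, $L_2$ and $L_3$ are consequently even.

Let $h=-g'/g>0$. The definition of $L$ gives $h(N)N_s=L_s$ and $h(N)N_u=h(u)+L_u$. Hence $N_s(h+L_u)=N_uL_s$, where $g$ and $h$ are now evaluated at $u$. Substituting $N=gG+u\beta$ gives

$$g\,(G_sL_u-G_uL_s)+gh\,(G_s+GL_s)+\dot\beta\,uh=\beta L_s-\dot\beta\,uL_u. \tag{12}$$

From $G_s=1-As+\frac12(A^2-L_2)s^2+O(s^3)$, we obtain

$$G_sL_u-G_uL_s=A's+\tfrac12(L_2'-AA')s^2+O(s^3),\qquad G_s+GL_s=1+\tfrac12L_2s^2+O(s^3).$$

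Set $p(u)=g(u)+\beta_1u$. The coefficients of $s^0$ and $s^1$ in (12) give

$$hp=A,\qquad L_2=pA'+\beta_2uh-\beta_1A. \tag{13}$$

The coefficient of $s^2$ on the right of (12) is even in $u$. Using $gh=A-\beta_1uh$ on the left, we find that

$$g\,(L_2'-AA')+(\beta_3-\beta_1L_2)\,uh\quad\text{is even.} \tag{14}$$

**Consequences of evenness.** For $u\in[0,u_*)$, write $g_\pm,h_\pm,p_\pm$ for the values at $\pm u$. Since $A/h_++A/h_-=p_++p_-=g_++g_->0$, we have $A>0$ and $p_\pm>0$. Letting $u\uparrow u_*$ in $p_+>0$ gives $\beta_1\ge0$. Define

$$\Omega=\frac{u(h_++h_-)}{g_++g_-}=\frac{uA}{p_+p_-},\qquad Z(u)=\int_0^u\Omega,\qquad Q=u(h_+-h_-)=A\Big(\frac u{p_+}-\frac u{p_-}\Big).$$

The odd part of the second equation in (13) gives $A'=-\beta_2\Omega$. Substituting this back yields

$$A=A(0)-\beta_2Z,\qquad L_2=\beta_2Q-\beta_1A. \tag{15}$$

Likewise, (14) gives $L_2'-AA'=(\beta_1L_2-\beta_3)\Omega$. If $\beta_2\ne0$, inserting (15) and dividing by $\beta_2\Omega$ gives

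$$\frac{dQ}{dZ}=\beta_1Q+(\beta_2+\beta_1^2)Z+\text{const}. \tag{16}$$

We also record that

$$\frac{dp_-}{du}=h_-g_--\beta_1=A-\beta_1+A\beta_1\frac u{p_-}. \tag{17}$$

**The variable $Z$ is unbounded.** Suppose it is bounded. Then $A$ is bounded by (15). By (17), the derivative of $p_-$ is bounded above wherever $p_-\ge u$, so $p_-\le C(1+u)$. Away from $u=0$, this gives $\Omega=uh_+/p_-\ge h_+/C$. But $\int_0^{u_*}h=\infty$, because $g(u)\to0$. This is a contradiction, so $Z\to\infty$ as $u\uparrow u_*$.

**The coefficient $\beta_2$ vanishes.** Since $A>0$ and $Z\to\infty$, (15) excludes $\beta_2>0$. Suppose $\beta_2<0$, so that $A\to\infty$.

If $\beta_1=0$, then $Q=Au(1/g_+-1/g_-)\ge0$. Equation (16) instead gives $Q\to-\infty$, a contradiction.

If $\beta_1>0$, then (17) gives $dp_-/du\to\infty$, so $p_-$ is bounded away from zero. Since $p_+\ge\beta_1u$,

$$\frac{A'}A=\frac{|\beta_2|\,u}{p_+p_-}\le\frac{|\beta_2|}{\beta_1p_-}$$

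is bounded. As $A\to\infty$, we must have $u_*=\infty$. It follows that $u/p_-\to0$ and $u/p_+\to1/\beta_1$. The definition of $Q$ and (15) now give

$$Q/Z\to-\beta_2/\beta_1.$$

However, every solution of (16) has the form

$$Q=C_1e^{\beta_1Z}-(\beta_2/\beta_1+\beta_1)Z+C_2.$$

Thus $Q/Z$ either diverges or tends to $-\beta_2/\beta_1-\beta_1$. This is again a contradiction. Hence $\beta_2=0$.

**Solving for the loss.** By (15), $A$ is constant. Let $\psi$ be the inverse of $g$ restricted to $(-u_*,u_*)$. The equation $hp=A$ becomes

$$-Av\,\psi'(v)=v+\beta_1\psi(v).$$

With $\gamma=\beta_1/A\ge0$, its solutions are $\psi(v)=Cv^{-\gamma}-v/(A+\beta_1)$. Put $\lambda_0=g(0)$ and $\lambda_1=(A+\beta_1)/\lambda_0$. The condition $\psi(\lambda_0)=0$ gives

$$\lambda_1\psi(\lambda_0v)=v^{-\gamma}-v.$$

So $g(u)=\lambda_0g_\gamma(\lambda_1u)$ on $(-u_*,u_*)$, and both sides vanish on $[u_*,\infty)$. Since the pair is matched, (6) holds with $\lambda_2=\lambda\lambda_1$. ∎

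### B.7 Weak-to-Strong Generalization

*Proof of Theorem 3.* **Self-similar pairs.** Such a pair is matched, so every task has $\widehat{\boldsymbol b}=\lambda\boldsymbol\theta$, where $\lambda B=u_*$. A flipped sample almost surely has $\langle\boldsymbol\theta,\boldsymbol\alpha\rangle<B$. Hence all initial reference margins $\langle\boldsymbol x_i,\widehat{\boldsymbol b}\rangle$ exceed $-u_*$.

For the gradient weight $\lambda_0g_\gamma(\lambda_1\,\cdot)$, Lemma 1 holds with $\omega(\lambda_0\lambda_1s)$ in place of $\omega(s)$. The margins along its solutions are nondecreasing, so they remain in the region where (6) specifies $g$. Thus (10) holds with this change of time, and the proof of Theorem 2 applies. This proves part 1.

**All other pairs.** By Lemma 3, two of the smooth functions $U_a/a$ have different cubic Taylor polynomials at zero. One of them is therefore strictly larger than the other on some interval $(0,S_0]$. Lemma 2 gives part 2. ∎
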